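# Tree kernels and exactly optimal backward couplings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call an update function for a Markov chain *maximal* if, at every time, any two paths that it drives differ with probability equal to the total variation distance between their laws. The independent Metropolis-Hastings (IMH) chain has one. We find all reversible chains on a countable space that do, among those with $P(x,x)>P(y,x)$ for $y\ne x$, a condition that holds whenever the holding probabilities exceed $1/2$. They are the chains with nonnegative spectrum whose transition density is given, on each finite set, by a tree whose labels can decrease only from a parent to its child. On a standard Borel space, these are also exactly the symmetric densities below $1/2$ for which every pair of states has a maximal Markovian coupling under every stationary law. Among Metropolis-Hastings algorithms on $\mathbb R^d$ with a positive continuous proposal density, only IMH has such couplings for every target. For finite chains without reversibility, deciding whether a maximal update function exists is NP-hard.

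*MSC:* 60J10; 60J22; 65C05

*Keywords:* Independence sampler; Coupling from the past; Maximal coupling; Stochastic monotonicity; Ultrametrics

## 1. Introduction

### 1.1. Backward coupling and its optimality

A Markov chain with kernel $P$ on $\mathsf X$ can be written as $X_n=f(X_{n-1},\xi_n)$, where the $\xi_n$ are independent and uniform on $[0,1]$. We call $f$ an *update function*, and write $\Phi_n=f(\cdot,\xi_n)\circ\cdots\circ f(\cdot,\xi_1)$.

The perfect sampler of Propp and Wilson (1996) looks for the least $T$ such that the paths from all states at time $-T$ agree at time zero. The event $\{T\le n\}$ is as likely as the event that $\Phi_n$ is constant. The cost therefore depends on the choice of $f$, and it is natural to ask when a best choice exists.

For every $f$ the coupling inequality gives

$$\mathsf P(\Phi_nx\ne\Phi_ny)\ \ge\ \|P^n(x,\cdot)-P^n(y,\cdot)\|, \tag{1}$$

where $\|\cdot\|$ is total variation distance. We call $f$ *maximal at time $n$* if equality holds for all $x,y$, and *maximal* if this is so for every $n$. On a countable space, a maximal $f$ merges every set of paths at least as fast as any other coupling, Markovian or not (see the Appendix). In particular it makes $T$ stochastically as small as possible.

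Corcoran and Tweedie (2002) showed that the IMH chain with target $\pi$ and candidate $q$ is monotone once the states are ordered by $\pi/q$. They deduced that, if $\beta_0=\inf q/\pi>0$, then $T$ is geometric with parameter $\beta_0$, which matches the convergence rate of the chain. Deligiannidis et al. (2024) proved that the same coupling is maximal at all times, and remarked that they knew no other Markov chain Monte Carlo algorithm with such a coupling.

Two paths can always be coupled maximally if the coupling may look into the future (Griffeath, 1975; Pitman, 1976). Markovian couplings can fail even to attain the correct rate (Burdzy and Kendall, 2000). For diffusions, Kuwada (2009) and Banerjee and Kendall (2017) showed that Markovian maximal couplings force strong reflection symmetries. We know of no corresponding classification for Markov chains.

In this paper we classify the reversible chains on a countable space that have a maximal update function, assuming that

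$$P(x,x)>P(y,x)\quad\text{whenever } y\ne x. \tag{2}$$

Condition (2) holds if all holding probabilities exceed $1/2$. For finite chains in continuous time no such condition is needed.

Section 2 proves the classification and constructs the optimal sampler. Section 3 treats general state spaces and couplings of only two paths, when the property is required for every target. Section 4 shows that the restrictions matter. We do not classify chains that violate (2), or chains with a single fixed non-atomic target; both classes contain further examples.

### 1.2. Tree kernels

A reversible chain is determined by $\pi$ and the symmetric function $k(x,y)=P(x,y)/\pi(y)$, $x\ne y$. Throughout we put $k(z,z)=\infty$.

A *labelled tree* on a finite set $F$ is a rooted tree whose leaves are the points of $F$. Each internal vertex, or *node*, has at least two children and is identified with the set of leaves below it. Each node $C$ has a label $\kappa(C)$, different from that of its parent. We write $x\wedge y$ for the smallest node containing $x$ and $y$.

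We call $k$ a **tree kernel** if every finite set with at least two points has a labelled tree such that $k(x,y)=\kappa(x\wedge y)$ for $x\ne y$, and

$$\kappa(C)\le\kappa(C')\quad\text{whenever the node } C' \text{ lies two or more generations below } C. \tag{3}$$

A node whose label is less than its parent's is a *dip*. By (3), no child of a dip is a dip.

For the IMH chain, $k(x,y)=\min\{q(x)/\pi(x),\,q(y)/\pi(y)\}$. The nodes are the sets $\{q/\pi\ge t\}$ with at least two points, each labelled by the least value of $q/\pi$ on it. They form a single line of descent, with no dips. Thus branching and isolated dips will be the only ways to extend the IMH example.

## 2. Maximal update functions for reversible chains

**Theorem 2.1.** *Let $\mathsf X$ be countable, and let $P$ be reversible with respect to a positive probability $\pi$ and satisfy (2). The following are equivalent.*

*(a) $P$ has a maximal update function.*

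*(b) $P$ has an update function that is maximal at time $4$.*

*(c) $k$ is a tree kernel and $P$ has nonnegative spectrum on $L^2(\pi)$.*

*The implication from (c) to (a) holds without (2).*

Clearly (a) implies (b). We show that (c) implies (a) in Sections 2.1 and 2.2, with a limiting step in the Appendix, and that (b) implies (c) in Section 2.3.

We use a criterion proved in the Appendix. Let $\mathcal S$ be the support of the random map $f(\cdot,\xi)$, and call a composition of $n$ maps from $\mathcal S$ a *word* of length $n$. Then $f$ is maximal at time $n$ if and only if there is no *conflict* of length $n$, meaning words $G,H$ of that length and states $x,y,z$ with

$$Gx=z\ne Gy,\qquad Hy=z\ne Hx. \tag{4}$$

### 2.1. Monotonicity of tree chains

For $s>0$ define the *ball* $B(y,s)=\{x:k(x,y)\ge s\}$. Its *collapse* is the map that sends the ball to $y$ and fixes all other states. In place of the single ordering of Corcoran and Tweedie, we use one ordering for each state.

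**Lemma 2.2.** *Let $k$ be a tree kernel on a finite set. For each $z$ there is a total preorder $\preccurlyeq_z$, with $z$ as its only least element, under which every collapse is monotone. Consequently no two compositions of collapses satisfy (4).*

**Proof.** Let $C_0\supset\cdots\supset C_m$ be the nodes containing $z$, and put $C_{m+1}=\{z\}$. Call $R_i=C_i\setminus C_{i+1}$ the *shells* of $z$. Start from the list $\{z\},R_m,\dots,R_0$, and exchange $R_i$ with $R_{i-1}$ whenever $C_i$ is a dip. These exchanges do not overlap. Let $\preccurlyeq_z$ follow the resulting list, with states in the same shell tied. Every $C_i$ that is not a dip is then an initial segment.

Consider a ball $B=B(y,s)\ne\{y\}$. Its *top* is the largest node $C\ni y$ with $\kappa(C)\ge s$. A top is never a dip. By (3), either $B=C$ or

$$B=(C\setminus D)\cup E, \tag{5}$$

where $y\in E\subset D\subset C$ are successive generations and $D$ is a dip.

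If $z\notin C$, then $C$ lies within one shell of $z$, so the collapse changes no state's shell. If $z\in C$, then $C$ is an initial segment. The collapse maps $C$ into itself and fixes its complement, so we need only check monotonicity on $C$. This is clear if $B=C$. For (5) there are three cases.

*Case (i): $z\in C\setminus D$.* The collapse maps $C$ into $D$, which lies within one shell of $z$.

*Case (ii): $z\in E$.* The order on $C$ runs through $E$, then $C\setminus D$, then $D\setminus E$. An initial segment is sent to one of its own points.

*Case (iii): $z$ lies in another child $E'$ of $D$.* The order runs through $E'$, then the shell $C\setminus D$, then the shell $D\setminus E'$. The collapse fixes $E'$ pointwise and maps both shells into the last one.

Finally, a composition $G$ of collapses is monotone, so $G^{-1}(z)$ is an initial segment for $\preccurlyeq_z$. Initial segments are nested, which excludes (4). □

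### 2.2. A backward coupling algorithm

Let $k$ be a tree kernel. For finite $F\subset\mathsf X$, let $P_F$ be the chain on $F$ obtained by rejecting moves that leave $F$. For a node $C$ of the tree on $F$, put $s_C(z)=\kappa(C)$ if $z\in C$. If $z\in F\setminus C$, let $s_C(z)$ be the common value of $k(x,z)$ over $x\in C$. Define

$$\lambda(C)=\sum_{z\in F}\pi(z)s_C(z).$$

Let $\varphi$ vanish off $C$, be constant on each child of $C$, and have $\pi$-mean zero. Substitution gives $(I-P_F)\varphi=\lambda(C)\varphi$. Such functions, together with the constants, span $\mathbb R^F$.

The Dirichlet form of $P_F$ is at most that of $P$, and increases to it as $F\uparrow\mathsf X$. Hence

$$P\text{ has nonnegative spectrum}\iff\lambda(C)\le1\text{ for all } F \text{ and } C. \tag{6}$$

Now let $\mathsf X=F$ be finite. A *move* is a pair $(y,B)$, where $B\ne\{y\}$ is a ball about $y$. Its *weight* is $\pi(y)$ times the length of $\{s>0:B(y,s)=B\}$.

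**Tree (backward coupling) algorithm**

1. List the moves so that the sizes of their tops do not increase.
2. Give each move in turn a subset of $[0,1]$ whose measure is its weight. Choose it disjoint from the sets already given to moves whose balls meet its ball.
3. Let $f(\cdot,\xi)$ perform the collapses of all moves whose sets contain $\xi$.
4. Run this update function from further and further in the past, reusing the same $\xi_n$, until all paths agree at time zero.

**Theorem 2.3.** *Let $\mathsf X$ be finite with at least two states, and let $P$ be reversible and satisfy (c). Then step 2 is possible, and $f$ is a maximal update function for $P$. Write $\kappa=\kappa(\mathsf X)$. For each dip $D$ among the children of the root, put $b_D=(\kappa-\kappa(D))\pi(D)$. Then*

$$\mathsf P(T>n)=(1-\kappa)^n+\sum_D\{(1-\kappa+b_D)^n-(1-\kappa)^n\}. \tag{7}$$

**Proof.** Consider a move with top $C$. This move, and each earlier move whose ball meets its ball, has the form $(z,B(z,s))$ with a ball that meets $C$ and a top $C'\supseteq C$.

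If $z\notin C$, this gives $s\le s_C(z)$. If $z\in C$, then $s\le\kappa(C')\le\kappa(C)$, by (3) and because $C$ is not a dip. So these moves have total weight at most $\lambda(C)\le1$, and there is room in step 2.

For $x\ne y$, the moves $(y,B)$ with $x\in B$ have total weight $\pi(y)k(x,y)=P(x,y)$. Thus $f$ is an update function for $P$. The balls used in one step are disjoint and contain their centres, so each step is a composition of collapses. By Lemma 2.2, $f$ is maximal.

Call a move *global* if its top is $\mathsf X$. Global moves have total weight $\kappa$. Their balls meet pairwise, so at most one occurs in each step. Those of the form (5) with a given $D$ have total weight $b_D$; we say they have *type $D$*. The remaining global moves have ball $\mathsf X$.

A move that is not global maps each child of the root into itself, and also each child of a dip $D$. A move of type $D$ maps each child of $D$ into itself. So $\Phi_n$ is not constant if no global move occurs, or if all global moves have one type $D$.

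On the other hand, after a move of type $D$ all paths lie in $D$, and the next global move not of that type merges them. A move with ball $\mathsf X$ merges them at once. This gives (7). □

For the IMH chain there are no dips and $\kappa=\beta_0$, so (7) is the geometric law found by Corcoran and Tweedie.

### 2.3. The converse

We use the following theorem of Böcker and Dress (1998). A symmetric function on the pairs of distinct points of a finite set has the form $\kappa(x\wedge y)$ for a labelled tree if and only if neither pattern (i) nor pattern (ii) below occurs.

**Lemma 2.4.** *If $k$ is not a tree kernel, then some distinct states form one of these patterns:*

(i) $k(a,b)>k(b,c)>k(a,c)$;

(ii) $k(a,b)=k(b,c)=k(c,d)=\alpha>\beta=k(a,c)=k(b,d)=k(a,d)$;

(iii) $k(d,a)=k(d,b)=k(d,c)=\alpha$, *and* $k(a,b)=k(a,c)>\alpha>k(b,c)$;

(iv) $k(d,a)=k(d,b)=k(d,c)=\alpha$, *and* $\alpha>k(a,b)>k(a,c)$, $\alpha>k(b,c)$;

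(v) $k(e,\cdot)=\alpha$ *on* $\{a,b,c,d\}$, $k(d,\cdot)=\beta$ *on* $\{a,b,c\}$, $k(c,\cdot)=\alpha$ *on* $\{a,b\}$, *and* $k(a,b)=\beta<\alpha$.

**Proof.** If (i) and (ii) are absent, every finite set has a labelled tree, and one of these trees violates (3). So $\kappa(C)>\kappa(C'')$ for some node $C''$ at least two generations below a node $C$.

Suppose a node $C'$ between them has a third label. Choose $b,c$ with $b\wedge c=C''$, and $a,d$ with $a\wedge b=C'$ and $d\wedge b=C$. This gives (iii) if $\kappa(C')>\kappa(C)$, and otherwise (iv) after renaming.

If there is no third label, the labels alternate from $C$ to $C''$ through at least four nodes. The first four give (v). □

**Proof that (b) implies (c).** Let $f$ be maximal at time 4. Below, $g$ and $h$ denote maps in $\mathcal S$. We first record three facts.

**(F1)** If $k(x,z)>k(y,z)$, then some $g$ has $gx=z\ne gy$.

Indeed $P(x,z)>P(y,z)$, by (2) when $x=z$. Taking $x=z$ in (F1) shows that any word with $Gx=z\ne Gy$ can be lengthened with this property preserved. So (4) is impossible for any two words of length at most 4, even of different lengths.

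**(F2)** If $gx=z\ne gy$, then $k(x,z)>k(y,z)$.

Otherwise $P(y,z)\ge P(x,z)$, so some $h$ has $hy=z\ne hx$, which is a conflict. We mostly use (F2) in this form: if $gx=z$ and $k(y,z)\ge k(x,z)$, then $gy=z$. In particular $g(gx)=gx$.

**(F3)** If $k(x,z)>k(y,z)$ and $G$ is a word of length at most 3, then $k(Gx,z)\ge k(Gy,z)$.

Otherwise (F1) gives $h$ with $hGy=z\ne hGx$, and $g$ with $gx=z\ne gy$, which is a conflict. Applying (F3) twice gives a sandwich rule, for words of length at most 3:

$$k(x,z)>k(y,z)>k(x',z)\ \text{ and }\ Gx=Gx'\quad\Longrightarrow\quad k(Gy,z)=k(Gx,z). \tag{8}$$

We also claim that

$$gx\ne gy\quad\Longrightarrow\quad k(x,y)\le\max\{k(x,gx),\,k(y,gy)\}. \tag{9}$$

If not, apply (8) at $z=y$ to the states $y,x,gy$, to obtain $k(gx,y)=k(gy,y)$. By (F2), $k(x,gx)>k(y,gx)=k(y,gy)$. Exchanging $x$ and $y$ gives the opposite inequality, a contradiction.

We now exclude the five patterns in turn.

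*Case (i).* By (F1), choose $g$ with $gb=c\ne ga$, and $h$ with $hb=a\ne hc$. Put $c_1=hc$.

By (9), $k(a,ga)\ge k(a,b)$, so $hga=a$ by (F2). Also $hgb=hgc=c_1$. Apply (8) at $z=b$ to the states $b,a,c$ and the word $hg$. It gives $k(c_1,b)=k(a,b)$, so $c_1\notin\{b,c\}$. Since $hc=c_1\ne hb$, (F2) yields

$$k(c,c_1)>k(c_1,b)=k(a,b). \tag{10}$$

Thus $(c,c_1,b)$ is another instance of pattern (i). The same argument applied to it produces a state $b_1$ with

$$k(b,b_1)>k(b_1,c_1)=k(c,c_1).$$

By (F2), $hb_1=c_1\ne a=hb$. Now (9) and (10) give

$$k(b,b_1)\le\max\{k(b,a),\,k(b_1,c_1)\}=k(c,c_1),$$

a contradiction.

So $k$ takes at most two values on the three pairs from any three distinct states. It follows that

$$gv\ne gy\quad\Longrightarrow\quad k(gy,v)\le k(y,v)\le k(y,gy). \tag{11}$$

This is trivial if $gy=y$. Otherwise $y,gy,v$ are distinct, $k(gy,v)<k(y,gy)$ by (F2), and $k(y,v)$ equals one of these two numbers.

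*Case (ii).* Choose $g$ with $gb=c\ne ga$, and put $a_1=ga$. By (F2), $gc=gd=c$. By (11), both $k(a_1,c)$ and $k(a_1,d)$ are at most $\beta$. So we can choose $h$ with $hc=d\ne ha_1$. Put $a_2=ha_1$.

By (11), $k(a_2,c)\le\beta=k(a,c)$. Since $ga\ne c$, (F2) gives $ga_2\ne c=gb$. Another use of (11) gives $k(ga_2,b)\le k(a_2,b)$.

Now apply (8) at $z=b$ to the states $b,a,d$. The word $hg$ sends $b$ and $d$ to $d$, so $k(a_2,b)=\beta$. The word $ghg$ sends them to $c$, so $k(ga_2,b)=\alpha$. This is a contradiction.

*Case (iii).* Choose $g$ with $gb=a\ne gd$. Then $gc=a$ by (F2). Since $k(d,b)>k(c,b)$, (F3) gives $k(gd,b)\ge k(a,b)>k(d,b)$. This contradicts (11).

*Case (iv).* Choose $g$ with $gd=c\ne gb$. Apply (8) at $z=a$ to the states $d,b,c$, to obtain $k(gb,a)=k(c,a)<k(b,a)$. So $a,b,gb$ are distinct, and the absence of (i) gives $k(b,gb)\le k(a,b)<k(b,d)$. This contradicts (11).

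*Case (v).* Choose $g$ with $ge=d\ne gb$, and put $b_1=gb$. We claim that $k(b_1,c)>\beta$.

Suppose not. Then $b_1\notin\{b,c\}$, and the triple $b,c,b_1$ gives $k(b,b_1)\le\alpha$. By (11), $k(b,b_1)\ge k(b,e)=\alpha$, so equality holds. By (F2), $k(d,b_1)$ and $k(e,b_1)$ are less than $\alpha$. The triples $b,d,b_1$ and $d,e,b_1$ show in turn that both equal $\beta$. Then $b_1,b,e,d$ form pattern (ii), which has been excluded.

So both $k(b_1,c)$ and $k(a,c)$ exceed $k(d,c)$. Applying (F1) to the smaller of the two, and then (F2), we find $h$ with $hb_1=ha=c\ne hd$. Since $k(e,a)>k(b,a)$, (F3) for the word $hg$ gives $k(hd,a)\ge k(c,a)=\alpha$. But (11) gives $k(hd,a)\le\beta$.

By Lemma 2.4, $k$ is a tree kernel. It remains to check (6).

Fix a finite $F$ and a node $C$. For each $z\in F$, choose $x_z\in C\setminus\{z\}$ with $k(x_z,z)=s_C(z)$. The event $A_z=\{f(x_z,\xi)=z\}$ has probability $\pi(z)s_C(z)$. By (F2), almost surely on $A_z$ the following set is sent to $z$:

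- all of $C$, if $z\notin C$;
- $\{z\}\cup(C\setminus D)$, if $z$ lies in the child $D$ of $C$.

Any two of these sets meet. Hence the $A_z$ are almost surely disjoint, and $\lambda(C)\le1$. □

In continuous time, the analogue of an update function is a *flow*, which applies independent, identically distributed random maps at the points of a Poisson process. Here $k(x,y)$ is the jump rate from $x$ to $y$ divided by $\pi(y)$.

**Corollary 2.5.** *A finite reversible chain in continuous time has a flow that is maximal at all times if and only if $k$ is a tree kernel.*

**Proof.** Words of every length occur by any positive time. So a flow is maximal exactly when (4) fails for words of all lengths.

Mix the random map of a maximal flow with the identity, giving the identity probability $3/4$. This is a maximal update function for a chain that satisfies (2) and whose density is a positive multiple of $k$. Theorem 2.1 applies.

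Conversely, perform each move at a rate equal to its weight, and use Lemma 2.2. □

**Remarks.** A tree kernel without dips is an ultrametric in reverse order. For such kernels the eigenfunctions in Section 2.2 are classical; see Bendikov et al. (2014), and Liu (1996) for the IMH chain.

Maximality for a single step is a different question. Wang et al. (2021) construct one-step maximal couplings of two Metropolis-Hastings paths, and Angel and Spinka (2019) study simultaneous couplings of many distributions. The proof above uses the interaction of successive steps with the symmetry of $k$.

## 3. General state spaces and pairs of paths

A coupling $(X_n,Y_n)$ is *Markovian* if each coordinate has kernel $P$ given the joint past. It may be time-inhomogeneous, and may depend on the starting pair. This is much weaker than having one update function for all pairs. Nevertheless, the same kernels appear when the target is allowed to vary.

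**Theorem 3.1.** *Let $\mathsf X$ be a standard Borel space, and let $k$ be symmetric and measurable, with values in $[0,1/2)$ off the diagonal. For a probability $\pi$, possibly with atoms, let $P_\pi$ move from $x$ to $y\ne x$ with law $k(x,y)\pi(dy)$, and otherwise hold. The following are equivalent.*

*(a) $k$ is a tree kernel.*

*(b) For every $\pi$, the chain $P_\pi$ has a maximal update function.*

*(c) For every $\pi$ and every starting pair, $P_\pi$ has a Markovian coupling that is maximal at all times.*

**Proof.** Assume (a). At each step, draw a centre $Y\sim\pi$ and a uniform variable $U$, and collapse $B(Y,U)$. This is an update function for $P_\pi$.

Fix $x,y,n$. As $G$ ranges over compositions of $n$ collapses with $Gx\ne Gy$, the values of $Gx$ form an analytic set, and so do the values of $Gy$. These two sets are disjoint: apply Lemma 2.2 to the finite set consisting of $x,y$ and the centres of any two such compositions. By Lusin's separation theorem, a Borel set separates them. Equality in (1) follows, proving (b).

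Clearly (b) implies (c).

Suppose (a) fails, and choose a pattern from Lemma 2.4. We will take $\pi$ positive on its states and zero elsewhere, so that (2) holds on those states. In the table, each arrow moves one path to a state that it reaches more readily than the other path does. The initial pair $(x,y)$ has $k(x,z)>k(y,z)$, and this inequality is reversed for the final pair.

| Pattern | Successive pairs | $z$ |
|---|---|---|
| (i) | $(b,a)\to(c,a)$ | $b$ |
| (ii) | $(b,a)\to(c,a)\to(d,a)$ | $b$ |
| (iii) | $(d,c)\to(d,a)$ | $b$ |
| (iv) | $(d,b)\to(c,b)$ | $a$ |
| (v) | $(e,b)\to(d,b)\to(d,c)$ | $a$ |

Give the first destination mass proportional to $1$, the second (if any) mass proportional to $\delta$, and the other states mass proportional to $\delta^2$.

In a maximal Markovian coupling, each transition from a history of positive probability is itself maximal, since otherwise there is a conflict at the next time. Consider an arrow taking one path from $v$ to $u$ while the other is at $w$. The first path reaches $u$ without being joined with probability $\pi(u)\{k(v,u)-k(w,u)\}$. The second leaves $w$ without coupling with probability at most $\pi(\mathsf X\setminus\{u,v,w\})$.

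The first destination is occupied when the second arrow is taken. So for small $\delta$ the first probability exceeds the second at every arrow, and the displayed sequence has positive probability.

From the final pair, $Y$ reaches $z$ without $X$ with positive probability. But $X$ can reach $z$ without $Y$ at time 1, and by (2) can stay there alone for as long as we wish. This is a conflict, so (c) fails. □

For Metropolis-Hastings algorithms we fix the proposal instead of $k$. Then only the IMH chain remains, even with continuous targets.

**Theorem 3.2.** *Let $q(x,y)$ be a positive, jointly continuous proposal density on $\mathbb R^d$. The Metropolis-Hastings chain has a Markovian coupling that is maximal at all times, for every starting pair and every positive continuous target, if and only if $q(x,\cdot)$ does not depend on $x$. Otherwise, for some such target and pair, no Markovian coupling is maximal at time 2.*

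**Proof.** Sufficiency is Theorem 3.1 of Deligiannidis et al. (2024): the common-draws coupling of the IMH chain is maximal at all times.

Suppose $q(\cdot,z)$ is not constant. By continuity there are $x,y,u\ne z$ with $q(x,z)>q(y,z)>q(u,z)$. Choose disjoint closed balls $U$ about $u$ and $V$ about $z$, avoiding $x$ and $y$, on which these inequalities persist.

Let the unnormalized target $h$ be positive and continuous, with $h(y)=M$ and $h(z)=M^2$. Let it equal the standard normal density outside the balls of radius $1/M$ about $y$ and $z$. For large $M$, the probability $P(x,U)=c>0$ does not depend on $M$. By dominated convergence, $P(y,\{y\})\to1$.

Fix $M$ large. Then $P(y,\{y\})>1-c$, and there is a ball $Z\subset V$ about $z$ with two properties. Proposals into $Z$ from $x$ or $y$ are always accepted, and every state of $Z$ has positive rejection probability.

Take any Markovian coupling from $(x,y)$. Let $\mu$ and $\nu$ be the laws of $X_2$ and $Y_2$ restricted to $\{X_2\ne Y_2\}$.

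On $Z$, the law of $X_1$ restricted to $\{X_1\ne Y_1\}$ has density at least $q(x,\cdot)-q(y,\cdot)>0$. The path $X$ may then hold, while $Y$ hits that exact point with probability zero. So $\mu$ has a positive density on $Z$.

On the other hand, $\mathsf P(X_1\in U,\,Y_1=y)>0$, and $P(y,Z)>P(u',Z)$ for all $u'\in U$. Hence $\nu(Z)>0$. Since $\nu$ is absolutely continuous on $Z$, the measures $\mu$ and $\nu$ are not mutually singular. The coupling is therefore not maximal at time 2. □

## 4. Examples

### 4.1. Example: walks on graphs

Let a walk cross each edge of a finite connected graph at rate one. Then $k$ has at most one positive value, so the labels alternate between that value and zero, starting with the positive value at the root. By (3) there are at most three generations of nodes.

Corollary 2.5 therefore gives a complete list. A maximal flow exists exactly when the vertices split into two or more parts, each inducing a disjoint union of cliques, with all edges between different parts present. Stars and complete multipartite graphs qualify. No graph of diameter three or more does.

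Cycles of length at least five are excluded too. Yet on a cycle every pair has a maximal Markovian coupling: reflect the paths, and merge them when they meet or would cross. This also works in discrete time, with probability $1/8$ for each neighbour. So "every $\pi$" cannot be replaced by "some $\pi$" in Theorem 3.1(c).

### 4.2. Example: two-sided chains

On $\{1,2,3,4\}$, choose uniformly among the four maps with value lists

$$(1,3,3,3),\quad(1,1,4,4),\quad(2,2,3,3),\quad(2,2,2,4).$$

This gives simple random walk on a path, holding with probability exactly $1/2$. Each map is nondecreasing, and takes one value in $\{1,2\}$ and one in $\{3,4\}$. After the first step, two unmerged paths always lie in opposite halves, in their original order. So the update function is maximal.

The states $1,2,3$ form pattern (i). Since $P(x,x)\ge P(y,x)$ holds here, the strict inequality in (2) is needed.

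Similarly, let $\pi$ be standard normal and $P(x,dy)=(1+\tanh xy)\pi(dy)$. Draw $R=|Y|$ with $Y\sim\pi$, and a uniform $U$. Send $x$ to $R$ if $U\le(1+\tanh xR)/2$, and to $-R$ otherwise. After the first step, the upper of two unmerged paths is positive and the lower is negative, so this update function is maximal.

It remains maximal if all paths also hold together with any fixed probability, because the starting points are $\pi$-null. Pattern (i) occurs on an open set of triples. Thus Theorem 2.1 does not extend as it stands to a fixed non-atomic target.

### 4.3. Example: non-reversible chains

For finite reversible chains, the criterion in Theorem 2.1 can be checked in polynomial time. Without reversibility, no such criterion exists unless P = NP.

**Theorem 4.1.** *It is NP-hard to decide whether a positive rational transition matrix satisfying (2) has a maximal update function.*

**Proof.** Take a graph $(V,E)$ without isolated vertices, and a rational $0<p\le1/2$. The states are the vertices, the edges, and a copy $e^*$ of each edge $e$.

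Let $K$ send an edge $e$ to each endpoint with probability $p$, and otherwise to $e^*$. Let $K$ fix all other states. The chain $P$ jumps to a uniform state with probability $1/2$, holds with probability $1/4$, and follows $K$ with probability $1/4$. It satisfies (2).

Let $\chi$ be the fractional chromatic number of the graph. If $\chi\le1/p$, there is a random independent set $R$ containing each vertex with probability exactly $p$. Realize $K$ by the map $g_R$ that sends $e$ to its endpoint in $R$, if there is one, and otherwise to $e^*$. Realize the uniform jump by a constant map. Every word is then a constant, the identity or some $g_R$. The preimages of each state under these maps are nested, so there is no conflict.

Conversely, suppose a maximal update function exists. All edges at a vertex $v$ move to $v$ with the same probability, at least $p/4$, so they do so simultaneously. The vertices that receive their edges form a random independent set. Hence $\chi\le4/p$.

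Testing $p=1/2,1/4,\dots$ would therefore approximate $\chi$ within a constant factor. This is NP-hard (Lund and Yannakakis, 1994). □

## Appendix A. Conflicts and countable spaces

For any coupling, let $\mu_n$ and $\nu_n$ be the laws of $X_n$ and $Y_n$ restricted to $\{X_n\ne Y_n\}$. Then $P^n(x,\cdot)-P^n(y,\cdot)=\mu_n-\nu_n$. So the coupling is maximal at time $n$ exactly when $\mu_n$ and $\nu_n$ are mutually singular.

Let $\mathsf X$ be countable. The support $\mathcal S$ consists of the maps $g$ such that, for each finite $F$, the random map $f(\cdot,\xi)$ agrees with $g$ on $F$ with positive probability. The random map lies in $\mathcal S$ almost surely. The event $\{\Phi_nx=z\ne\Phi_ny\}$ has positive probability exactly when some word of length $n$ realizes it. This proves the criterion (4).

If $f$ is maximal, the events $\{\Phi_nx=z\}$, $x\in\mathsf X$, are therefore nested up to null sets. For every nonempty $A\subset\mathsf X$ this gives

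$$\mathsf P(\Phi_n\text{ is constant on }A)=\sum_z\inf_{x\in A}P^n(x,z).$$

The right side bounds the probability of agreement under any coupling of the paths from $A$. This is the optimality claimed in Section 1.1.

It remains to show that (c) implies (a) in Theorem 2.1 when $\mathsf X$ is infinite. Take finite sets $F_j\uparrow\mathsf X$. By (6) and Theorem 2.3, each $P_{F_j}$ has a maximal update function. Extend its random map $g_j$ by the identity outside $F_j$.

For each $x$, the law of $g_j(x)$ converges to $P(x,\cdot)$. The laws of the $g_j$ are therefore tight on the Polish space $\mathsf X^{\mathsf X}$. Any weak limit is the law of a random map with marginals $P(x,\cdot)$, and can be realized as $f(\cdot,\xi)$.

A conflict for $f$ would involve finitely many maps, each evaluated at finitely many states. Each of these restrictions has positive probability under $f$, and hence under $g_j$ for all large $j$ in the subsequence. This would give a conflict for $g_j$. So $f$ is maximal, and the proof of Theorem 2.1 is complete. □
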